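\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathbb E}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\tr}{tr}

\title{Transvection Walks over Large Fields Mix\\ Large Linear Marginals at the Dimension Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{transvection walk} on $\SL_n(\F_q)$ performs one random elementary row addition per step. Braverman, Jain, and Newman proved that, for $q\ge(5000n)^{6n^2}$, any $s$ entries of the walk mix to error $\varepsilon\le\frac14$ in $\Theta(s+n\log(n/\varepsilon))$ steps. They conjectured that over large fields the coefficient of $s$ is $1$ once $s\gg n\log n$.

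We prove this conjecture, for any $s$ independent linear forms in the entries. If $s\gg n\log n$ and $\log q\gg n\log^2n$, the joint law of the forms has total variation cutoff at time $s$. For $q\ge(5000n)^{6n^2}$ and $\frac1n\le\varepsilon\le\frac14$, the mixing time is $s+O(n\log^4n)$ for all $s$, and $s+O(n\log n)$ for $s\le n^{4/3}$. We also show that the upper bound $O(s+n\log(n/\varepsilon))$ holds as soon as $q\ge\exp(n\log^2n)$. All results are for sufficiently large $n$, and remain true after conditioning on a typical sequence of row pairs.
\end{abstract}

\section{Introduction}

How much of the randomness in a product of random row operations can be seen in a prescribed part of the product? Each operation carries one random field element. If the row pairs are known, $s$ entries therefore need about $s$ operations before they can look random. This count ignores where the entries are. An operation may miss the observed rows, or merely repeat the effect of earlier operations. We show that over large fields these losses are negligible whenever $s\gg n\log n$.

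\paragraph{The transvection walk.}
Write $E_{ji}=e_je_i^\top$. A \emph{step} $i\mapsto j$, with source $i$, target $j\ne i$, and coefficient $a$, multiplies a matrix on the left by $I+aE_{ji}$. A \emph{skeleton} is a list $\sigma=((i_1\mapsto j_1),\ldots,(i_T\mapsto j_T))$, and its product is
\[
 M_\sigma(a)=(I+a_TE_{j_Ti_T})\cdots(I+a_1E_{j_1i_1}).
\]
In a \emph{random skeleton} the pairs are independent and uniform. The walk started at $X\in G=\SL_n(\F_q)$ is $X_T=M_\sigma(a)X$, with $\sigma$ random and $a$ uniform in $\F_q^T$. Its stationary law $\pi$ is uniform on $G$. Short products of this kind are candidates for trapdoored matrices~\cite{Sot,BJN}, which is one reason to ask how large a part of $X_T$ is statistically random when $T\ll n^2$.

\subsection{Mixing of marginals}

Over $\F_2$, the walk goes back to Diaconis and Saloff-Coste~\cite{DSC}. Ben-Hamou and Peres~\cite{BHP} proved cutoff for one column. Ben-Hamou~\cite{BH} bounded the mixing time of the whole matrix by $O(n^2\log n)$, and Pillai and Smith~\cite{PS} bounded that of $k$ columns by $O(nk\log n)$.

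The closest work is that of Braverman, Jain, and Newman~\cite{BJN}, who treat arbitrary sets of $s$ entries and allow conditioning on the skeleton. For $n\ge256$ and $q\ge Q_{\rm all}(n)=(5000n)^{6n^2}$, their Theorem~1.1 gives mixing time $\Theta(s+n\log(n/\varepsilon))$. Their coefficient of $s$ is $37$ in general. When $s\gg n\log(n/\varepsilon)$, they lower it to $12+o(1)$ for $s=o(n^2)$, to $4+o(1)$ for $o(n)$ full columns, and to $8\log2+o(1)$ for the whole matrix. These bounds give pre-cutoff. In \cite[Section~1.4]{BJN} they conjecture that the true coefficient is $1$ over large fields when $s\gg n\log n$, and that $k\gg\log n$ columns exhibit cutoff.

\paragraph{Linear marginals.}
A \emph{marginal of size $s$} is a surjective linear map $\ell:\F_q^{n\times n}\to\F_q^s$, where $1\le s\le n^2$. Restriction to $s$ entries is an example. Let $\pi_\ell$ be the image of $\pi$ under $\ell$, and set
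\[
 d_\ell(t)=\sup_{X\in G}\|\mc L_X(\ell(X_t))-\pi_\ell\|_{\TV},
 \qquad
 d_\ell^\sigma(X)=\|\mc L(\ell(M_\sigma(a)X))-\pi_\ell\|_{\TV}.
\]
In the second quantity only $a$ is random. Logarithms are to base $e$, and $f\gg g$ means $f/g\to\infty$.

\subsection{Results}

The excess over $s$ in our bound is measured by
\begin{equation}\label{eq:w}
 w(s,\varepsilon)=\min\Bigl\{n\log\frac n\varepsilon+\frac{s^{3/2}}n,\ \
 \Lambda\log\Bigl(2+\frac s\Lambda\Bigr)\Bigr\},
 \qquad \Lambda=n\log^3n+n\log\frac1\varepsilon .
\end{equation}

\begin{theorem}[Mixing of linear marginals]\label{thm:main}
There are absolute constants $C,n_0$ with the following property. Let $n\ge n_0$, $q\ge\exp(n\log^2n)$, and $0<\varepsilon\le\frac14$. Every marginal $\ell$ of size $s$ satisfies
\begin{equation}\label{eq:guarantees}
 d_\ell(t)\le\varepsilon,\qquad
 \sup_X\Pr_{\sigma:|\sigma|=t}[d_\ell^\sigma(X)>\varepsilon]\le\varepsilon
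\end{equation}
for all integers
\begin{equation}\label{eq:time}
 t\ge s+C\Bigl(w(s,\varepsilon)+s\,\frac{n\log^2n}{\log q}\Bigr).
\end{equation}
Conversely, $d_\ell(t)\ge1-2/q$ for $t\le s-n$, and $d_\ell^\sigma(X)\ge1-2/q$ for every $X$ and every skeleton with $|\sigma|\le s-2$.
\end{theorem}

The right side of~\eqref{eq:time} is always $O(s+n\log(n/\varepsilon))$. Thus the order of the upper bound in~\cite{BJN} extends from entries to linear forms, and the uniform requirement on $\log q$ falls from order $n^2\log n$ to $n\log^2n$. For $q\ge Q_{\rm all}(n)$, the last term in~\eqref{eq:time} is $O(n\log n)$, and we obtain:
\[
 \begin{array}{c|l}
 \text{range}&\text{time at which \eqref{eq:guarantees} holds}\\\hline
 s\le n^{4/3}& s+O(n\log(n/\varepsilon))\\
 \text{any }s,\ \varepsilon\ge1/n& s+O(n\log^4n).
 \end{array}
\]

\begin{corollary}[Cutoff]\label{cor:cutoff}
Let $n\to\infty$, let $\log q_n\gg n\log^2n$, and let $\ell_n$ be marginals of size $s_n$ over $\F_{q_n}$. If $0<\varepsilon_n\le\frac14$ and $s_n\gg n\log(n/\varepsilon_n)$, then each guarantee in~\eqref{eq:guarantees} first holds at time $(1+o(1))s_n$. If $s_n\gg n\log n$, then for every fixed $0<\delta<1$,
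\[
 d_{\ell_n}(\lfloor(1-\delta)s_n\rfloor)\to1,\qquad
 d_{\ell_n}(\lceil(1+\delta)s_n\rceil)\to0 .
\]
\end{corollary}

This proves the conjecture of~\cite{BJN} on the coefficient of $s$. Over the same fields, it proves cutoff at time $nk$ for $k\gg\log n$ columns. Unlike the constants of~\cite{BJN}, our $C$ and $n_0$ are not made explicit.

\subsection{A short overview of the proof}

The proof in~\cite{BJN} inverts the coefficient map by rational functions, and its constructions discard a constant fraction of the steps. We ask only that the coefficient map have full Jacobian rank. Almost every step can be made to contribute to this weaker goal.

\paragraph{Step 1: Full rank, followed by a short walk, implies mixing.}
By B\'ezout's theorem, full rank bounds the density of a marginal of size $s$ by $n^{O(s)}$, outside a negligible event. We remove this factor with blocks of $O(n\log n)$ further steps. Each block shrinks a test function by a power of $q$ in $L^2(\pi)$, and makes it depend on only $n$ more linear forms. Trading dimension for contraction in this way is what lowers the field threshold.

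\paragraph{Step 2: Full rank for sparse marginals.}
We modify the helper trees of \cite[Section~5.2]{BJN}. There the trees have prescribed sizes. Here a row joins another tree whenever its own tree has finished. A step into an unemployed row is wasted, but unemployed rows make every unfinished tree grow exponentially. Hence only $O(n\log n)$ steps are wasted in this way.

\paragraph{Step 3: Full rank for all marginals.}
We build the skeleton by inserting random steps at random times. An insertion raises the rank unless it lands on a zero of a certain non-scalar matrix, which evolves by conjugation along the walk. We show that, for generic coefficients, every such trajectory has few zeros. Counting the random elements that fail to raise a rank is a standard device in the rigidity theory of random graphs~\cite{LNPR,PP}. Bounding the Jacobian rank of a circuit at specially chosen gates is also the method of~\cite{HFKEY} for quantum circuits.

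\subsection{Open questions}

Our fields are still exponentially large, and we do not settle the all-field Conjecture~1.3 of~\cite{BJN}. We do not determine the leading constant when $s=O(n\log n)$. It is also natural to ask whether the excess $O(n\log(n/\varepsilon))$ persists for all $s$ when $q\ge Q_{\rm all}(n)$.

\section{Basic results}

From now on $n$ exceeds a suitable absolute constant, $q\ge\exp(n\log^2n)$, and implied constants are absolute. In a concatenation $\sigma\tau$, the steps of $\sigma$ come first.

Let $\K$ be the algebraic closure of $\F_q$. The \emph{rank} of a polynomial map in a set of variables is the largest rank, over $\K$, of its Jacobian in those variables. It is attained on a nonempty Zariski-open set, and finitely many such sets always intersect. To \emph{drop} a step is to set its coefficient to zero. Dropping steps cannot raise a rank.

A skeleton $\sigma$ \emph{covers} a marginal $\ell$ of size $s$ if $\ell\circ M_\sigma$ has rank $s$. This depends only on the span $W$ of the coordinates of $\ell$, and we use the same word for any space $W$ of linear forms on $\K^{n\times n}$. A skeleton covers $W$ if one of its sublists does.

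We use three symmetries. First, $M_\sigma^\top$ and $M_\sigma^{-1}$ are products along reversed skeletons, with arrows flipped or coefficients negated. These skeletons are random if $\sigma$ is. Second, the \emph{restriction} of a random skeleton to a fixed $A\subseteq[n]$, meaning its steps with both ends in $A$, is a random skeleton on $A$ given its length. Third, the set of values of $M_\sigma$ over $\K$ is stable under conjugation by invertible diagonal matrices, which only rescales the coefficients.

Call $\sigma$ \emph{regular} if every minor of $M_\sigma$ is a nonzero polynomial. Some value of $M_\sigma$ over $\K$ then has no vanishing minor. By Jacobi's complementary minor identity, neither does its inverse.

\begin{lemma}[routing; {\cite[Lemmas~4.1, 4.2, and D.1]{BJN}}]\label{lem:routing}
Let $\sigma$ be a random skeleton of length $T$.
\begin{enumerate}[label=\upshape(\roman*)]
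\item Fix $A,B\subseteq[n]$ with $1\le|A|=|B|\le n/2$, and $0<\zeta\le\frac14$. If $T\ge16n\log(n/\zeta)$, then $\det M_\sigma[A,B]$ is a nonzero polynomial with probability at least $1-\zeta$.
\item There are absolute $c,C>0$ such that, if $T\ge Cn\log^2n$, then $\sigma$ is regular with probability at least $1-e^{-cT/n}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[counting rare events]\label{lem:tail}
Suppose that the $t$-th of finitely many adapted events has conditional probability at most a fixed number $p_t$ given the past. The number $Y$ that occur satisfies $\Pr[Y\ge2\sum_tp_t+x]\le e^{-x}$.
\end{lemma}
\begin{proof}
We have $\E e^Y\le\prod_t(1+(e-1)p_t)\le e^{2\sum_tp_t}$. Apply Markov's inequality.
\end{proof}

\begin{lemma}[nonsingular fibres]\label{lem:bezout}
Let $F=(F_1,\ldots,F_m)$ be multiaffine polynomials in $T$ variables over $\F_q$, and let $J$ be a nonzero $m\times m$ minor of their Jacobian. For uniform $a\in\F_q^T$ and every $y$,
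\[
 \Pr[J(a)=0]\le mT/q,\qquad \Pr[F(a)=y,\ J(a)\ne0]\le m^mq^{-m}.
\]
\end{lemma}
\begin{proof}
The first bound is Schwartz--Zippel. For the second, fix all variables except the $m$ that index the columns of $J$. This leaves $m$ equations of degree at most $m$ in $m$ unknowns. Solutions with $J\ne0$ are isolated, so B\'ezout's inequality~\cite{Heintz} allows at most $m^m$ of them.
\end{proof}

\begin{lemma}[torus degeneration]\label{lem:torus}
Let an algebraic torus act linearly on a finite-dimensional space over $\K$. For every subspace $W$ there is a subspace $W_0$ of the same dimension, spanned by weight vectors, such that every invariant open subset of the Grassmannian that contains $W_0$ contains $W$.
\end{lemma}
\begin{proof}
The orbit closure of $W$ contains a fixed point $W_0$, by Borel's fixed-point theorem. An open set containing $W_0$ meets the orbit of $W$.
\end{proof}

\section{Mixing from full rank}\label{sec:conversion}

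We first bound the density of a covered marginal. We then show how further steps contract a test function, and combine the two estimates.

\subsection{A density bound}

We need the following estimate of Cafure and Matera~\cite[Theorem~5.2]{CM}. An absolutely irreducible polynomial over $\F_q$ of degree $\delta$ in $e\ge2$ variables has at least
\begin{equation}\label{eq:CM}
 q^{e-1}-(\delta-1)(\delta-2)q^{e-3/2}-5\delta^{13/3}q^{e-2}
\end{equation}
zeros in $\F_q^e$.

\begin{lemma}[domination]\label{lem:domination}
Let $\sigma$ have length $T$ and cover a marginal $\ell$ of size $m\le n^2-1$. There is an event $\mc E$ in the coefficients, with $\Pr[\mc E^c]\le n^2T/q$, such that
\[
 \E[\varphi(M_\sigma(a))\mathbf 1_{\mc E}]\le2n^{2m}\,\E_\pi\varphi
\]
for every $\varphi:G\to[0,\infty)$ that factors through $\ell$. If $m=n^2-1$, this holds for every $\varphi:G\to[0,\infty)$.
\end{lemma}
\begin{proof}
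Apply Lemma~\ref{lem:bezout} to $\ell\circ M_\sigma$, and let $\mc E=\{J\ne0\}$. Each value of $\ell$ receives mass at most $n^{2m}q^{-m}$ from $\mc E$. Since $|G|\le q^{n^2-1}$, this proves the last assertion. For the first, it suffices to show that $\pi_\ell(\ell(M))\ge q^{-m}/2$ whenever $M=M_\sigma(a)$ and $J(a)\ne0$.

The partial derivatives of $M_\sigma$ at $a$ lie in the tangent hyperplane to $\SL_n$ at $M$. Hence $\ell$ maps this hyperplane onto $\F_q^m$, so the hyperplane does not contain $\ker\ell$. On $\ker\ell$, which has dimension $e=n^2-m$, the polynomial $Z\mapsto\det(M+Z)-1$ therefore vanishes at $0$ and has a nonzero linear term. Exactly one of its absolutely irreducible factors vanishes at $0$. That factor is Galois invariant up to a scalar, so it may be taken over $\F_q$. Its degree is at most $n$.

By~\eqref{eq:CM}, the polynomial has at least $q^{e-1}/2$ zeros. For $e=1$ the origin gives the same bound. Dividing by $|G|\le q^{n^2-1}$ completes the proof.
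\end{proof}

\subsection{Averaging over a random transvection subgroup}

Let $\mc P$ be the set of pairs $(u,\phi)$, where $u$ is a nonzero column vector, $\phi$ is a nonzero row vector, and $\phi u=0$. The group $G$ acts transitively on $\mc P$, and $|\mc P|\le q^{2n-1}$. Put
\[
 H_{u,\phi}=\{I+au\phi:a\in\F_q\},\qquad
 (P_{u,\phi}f)(Z)=\E_{h\in H_{u,\phi}}f(hZ).
\]
Each $P_{u,\phi}$ is an orthogonal projection on $L^2(\pi)$. Precise character estimates at transvections are known~\cite{Hil}; the following crude bound is enough here.

\begin{lemma}\label{lem:gap}
If $\E_\pi f=0$ and $(u,\phi)$ is uniform in $\mc P$, then $\E\|P_{u,\phi}f\|_2^2\le(n^2/q)\|f\|_2^2$.
\end{lemma}
\begin{proof}
The operator $\E P_{u,\phi}$ comes from a central element of the group algebra. On an irreducible representation $\rho$ it is the scalar $\dim\rho^H/\dim\rho$, where $H$ is any of the conjugate groups $H_{u,\phi}$ and $\rho^H$ is its fixed space. We must bound this ratio for nontrivial $\rho$.

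Let $H,H'$ be the groups $\{I+aE_{ji}\}$ at two distinct off-diagonal positions in a common row or column. Then $V=HH'\cong\F_q^2$, and each of its $q+1$ lines is some $H_{u,\phi}$. A nontrivial character of $V$ is trivial on exactly one line. Decomposing $\rho$ into characters of $V$ gives
\[
 (q+1)(\dim\rho^H-\dim\rho^V)=\dim\rho-\dim\rho^V .
\]
Thus $\rho^H\cap\rho^{H'}$ has codimension at most $(\dim\rho)/q$ in $\rho^H$. Sharing a row or column defines a connected graph on the off-diagonal positions. Intersecting fixed spaces along a spanning tree gives $0=\dim\rho^G\ge\dim\rho^H-n^2(\dim\rho)/q$.
\end{proof}

\subsection{From the density bound to total variation}

A \emph{probe} is a skeleton divided into a first step $i\mapsto j$ and a \emph{tail} with product $U$. It is \emph{active} if the pair $(Ue_j,e_i^\top U^{-1})$ has rank at least $2n-1$ in the tail coefficients.

\begin{proposition}[mixing from full rank]\label{prop:finish}
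Let $\ell$ have size $s$. Fix probes $\tau_1,\ldots,\tau_N$, at least $p$ of which are active, and put $m=\min\{s+Nn,n^2-1\}$. Suppose that the random skeleton $\sigma_0$ covers each fixed marginal of size $m$ with probability at least $1-\eta$. Let $\sigma=\sigma_0\tau_1\cdots\tau_N$ have length $T$. Then, for every $X\in G$,
\[
 \E_{\sigma_0}d_\ell^\sigma(X)\le\eta+\frac{n^2T}q+\bigl(2n^{2m}q^{-p/2}\bigr)^{1/2}.
\]
\end{proposition}
\begin{proof}
Replacing $\ell$ by $Z\mapsto\ell(ZX)$, we may take $X=I$. For each $\sigma_0$, choose a set $\mc A$ on which the conditional law exceeds $\pi_\ell$ by $d_\ell^\sigma(I)$. Let $i_r\mapsto j_r$ be the first step of $\tau_r$, and $U_r$ its random tail product. Define
\[
 f_N(Z)=\mathbf 1_{\{\ell(Z)\in\mc A\}}-\pi_\ell(\mc A),\qquad
 f_{r-1}(Z)=\E_{a\in\F_q}f_r\bigl(U_r(I+aE_{j_ri_r})Z\bigr).
\]
Each $f_r$ has mean zero under $\pi$, is bounded by $1$ in absolute value, and involves only the tails $U_{r+1},\ldots,U_N$. Moreover, $d_\ell^\sigma(I)=\E f_0(M_{\sigma_0})$, the expectation being over the tails and the coefficients of $\sigma_0$.

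\emph{Contraction.} Put $u=U_re_{j_r}$ and $\phi=e_{i_r}^\top U_r^{-1}$. Then $f_{r-1}(Z)=(P_{u,\phi}f_r)(U_rZ)$, so $\|f_{r-1}\|_2\le\|f_r\|_2$. If $\tau_r$ is active, apply Lemma~\ref{lem:bezout} to $2n-1$ coordinates of $(u,\phi)$ with a nonzero minor $J_r$. The event $J_r\ne0$ gives each element of $\mc P$ mass at most $(2n)^{2n}/|\mc P|$. By Lemma~\ref{lem:gap},
\[
 \E_{U_r}\bigl[\|f_{r-1}\|_2^2\mathbf 1_{\{J_r\ne0\}}\bigr]
 \le(2n)^{2n}\frac{n^2}q\|f_r\|_2^2\le q^{-1/2}\|f_r\|_2^2 .
\]
Let $\mc E'$ be the event that $J_r\ne0$ for all active probes. Iterating gives $\E[\|f_0\|_2^2\mathbf 1_{\mc E'}]\le q^{-p/2}$.

\emph{Dependence on few forms.} Fix the tails. For a linear form $\xi$,
\[
 \xi\bigl(U_r(I+aE_{j_ri_r})Z\bigr)=\xi(U_rZ)+a\,\xi(U_re_{j_r}e_{i_r}^\top Z).
\]
The last term depends only on row $i_r$ of $Z$. By induction, $f_0$ is a function of at most $s+Nn$ linear forms, and these forms do not depend on $\sigma_0$. If $s+Nn\le n^2-1$, enlarge their span to a marginal $\ell'$ of size $m$. Otherwise let $\ell'$ be any fixed marginal of size $n^2-1$. In both cases $\sigma_0$ is independent of $\ell'$, so it fails to cover $\ell'$ with probability at most $\eta$.

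\emph{Combining the estimates.} When $\sigma_0$ covers $\ell'$, Lemma~\ref{lem:domination} applies to $\varphi=f_0^2$, with some event $\mc E$. The event that $\sigma_0$ covers $\ell'$ and that $\mc E$ and $\mc E'$ hold therefore contributes at most $2n^{2m}q^{-p/2}$ to $\E f_0(M_{\sigma_0})^2$. Its complement has probability at most $\eta+n^2T/q$. Cauchy--Schwarz finishes the proof.
\end{proof}

\section{Reaching full rank}\label{sec:rank}

This section proves the following statement. The two expressions in~\eqref{eq:w} come from two separate arguments.

\begin{theorem}[time to full rank]\label{thm:rank}
Let $W$ be a space of linear forms on $\K^{n\times n}$ of dimension $1\le s\le n^2-1$, and let $e^{-3n}\le\eta\le\frac14$. A random skeleton of length $s+O(w(s,\eta))$ covers $W$ with probability at least $1-\eta$.
\end{theorem}

\subsection{Sparse marginals: inherited labels}

For a set $S\subseteq[n]\times[n]$ of entries, write $S_r=\{c:(r,c)\in S\}$.

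\begin{lemma}[short rows]\label{lem:labels}
Let $1\le k\le n/16$ and $0<\eta\le\frac14$. Let $L\subseteq[n]$ have at least $n-k$ elements, and let $S\subseteq L\times[n]$ satisfy $|S_r|\le k$ for all $r$. Take independent random skeletons $\beta,\tau$ with
\[
 |\beta|\ge16n\log\frac{n^2}\eta,\qquad
 T=|\tau|\ge\Bigl(1+\frac{16k}n\Bigr)\Bigl(|S|+4n\log\frac{n^2}\eta\Bigr).
\]
Drop the steps of $\tau$ that have an end outside $L$. With probability at least $1-3\eta$, the entries $(M_\tau M_\beta)|_S$ have rank $|S|$ in the remaining coefficients of $\tau$.
\end{lemma}
\begin{proof}
\emph{The scan.} Each row $j\in L$ carries a label $\lambda(j)\in L$, initially $j$. Each label $r$ has a set $\mc I_r$ of sources, initially empty. The label is \emph{open} while $|\mc I_r|<|S_r|$, and \emph{closed} afterwards.

Read $\tau$ from its last step to its first. Suppose the current step is $i\mapsto j$, with $i,j\in L$ and $r=\lambda(j)$ open. Apply both of the following rules, in this order.
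\begin{enumerate}[label=(\alph*)]
\item If $\lambda(i)$ is closed, replace it by $r$ and call the step a \emph{link}.
\item If $i\notin\mc I_r$, add $i$ to $\mc I_r$ and call the step a \emph{sample} for $r$.
\end{enumerate}
All other steps change nothing.

\emph{All labels close.} Call a step \emph{idle} if both ends lie in $L$ and its target has a closed label. Fix a label $r$. While $r$ is open, let $z\ge1$ be the number of rows labelled $r$, let $b$ be the number of rows with closed labels, and let $Y$ count the idle steps so far. Among the $n(n-1)$ choices for the next step, $b(|L|-1)$ increase $Y$ by one, and $bz$ others increase $z$ by one. Put $\theta=1+1/(2n)$. The expected relative change of $\theta^Y/z$ is
\[
 \frac b{n(n-1)}\Bigl(\frac{|L|-1}{2n}-\frac z{z+1}\Bigr)\le0 .
\]
So $\theta^Y/z$, stopped when $r$ closes, is a supermartingale starting at $1$. Since $z\le n$, we get $\E\theta^Y\le n$. Now use $\theta\ge e^{1/(3n)}$ and a union bound over $r$. Except with probability $\eta$, fewer than $3n\log(n^2/\eta)$ idle steps occur while any label is open.

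A step that is neither idle nor a sample has an end outside $L$, or repeats a source of its target's label. Given the past, this has probability at most $2k/n+k/(n-1)\le4k/n$. By Lemma~\ref{lem:tail}, there are fewer than $8kT/n+\log(1/\eta)$ such steps, except with probability $\eta$. There are at most $|S|$ samples. Outside the two exceptional events, a label that is open at the end would force
\[
 (1-8k/n)\,T<|S|+4n\log(n^2/\eta).
\]
This contradicts the choice of $T$, since $(1-y)(1+2y)\ge1$ for $0\le y\le\frac12$.

The sets $\mc I_r$ are independent of $\beta$. By Lemma~\ref{lem:routing}(i) with $\zeta=\eta/n$, all minors $\det M_\beta[\mc I_r,S_r]$ are nonzero polynomials, except with a further probability $\eta$. Assume from now on that none of these exceptions occurs.

\emph{A triangular Jacobian.} Order the labels by the time at which they close in the scan, placing the initially closed ones first in any order. Denote this order by $\prec$. We evaluate the Jacobian with all non-link coefficients of $\tau$ equal to zero, keeping the link coefficients and those of $\beta$ indeterminate.

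Let $U$ be the product of the steps read so far. We claim that, for $j\in L$, the column $Ue_j$ is supported on rows $\preceq\lambda(j)$ and is nonzero in row $\lambda(j)$. This holds initially. Reading a link $i\mapsto j$ replaces $Ue_i$ by $Ue_i+aUe_j$. The old label of $i$ is closed and that of $j$ is open, so the former precedes the latter. The claim is therefore preserved.

Let $i\mapsto j$ be a sample for $r$. Write $U$ for the product of the later steps, and $V$ for that of the earlier steps, including $\beta$. The derivative of $M_\tau M_\beta$ in this step's coefficient is $(Ue_j)(e_i^\top V)$. It vanishes in rows $\succ r$, and its row $r$ is a nonzero multiple of $e_i^\top V$.

Hence the square Jacobian of the entries in $S$ with respect to the samples is block triangular. Up to these nonzero multiples, its block for $r$ consists of the vectors $V[i,S_r]$, one for each sample for $r$. Their determinant becomes $\pm\det M_\beta[\mc I_r,S_r]$ when the link coefficients are set to zero. So every diagonal block is nonsingular.
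\end{proof}

As in~\cite{BJN}, we handle the long rows by transposition.

\begin{proposition}\label{prop:sparse}
Let $\dim W=s\le n^2/1000$ and $0<\eta\le\frac14$. A random skeleton of length $s+O(n\log(n/\eta)+s^{3/2}/n)$ covers $W$ with probability at least $1-\eta$.
\end{proposition}
\begin{proof}
The $s$-dimensional spaces covered by a given skeleton form an open set that is invariant under diagonal conjugation. The weight spaces of this action are the individual off-diagonal entries and the span of the diagonal entries. By Lemma~\ref{lem:torus}, it suffices to cover a fixed set $S$ of at most $s+n$ entries.

Put $k=\lceil\sqrt{s+n}\,\rceil\le n/16$ and $L=\{r:|S_r|\le k\}$. At most $k$ rows lie outside $L$. Split $S$ into the part $S'$ in those rows and the part $S''$ in $L$. Each column contains at most $k$ entries of $S'$. Lemma~\ref{lem:labels}, applied after transposition with all rows allowed, shows that a random skeleton $\sigma'$ of length $(1+16k/n)|S'|+O(n\log(n/\eta))$ covers $S'$ with probability at least $1-\eta/2$. Follow it by the skeletons $\beta,\tau$ of Lemma~\ref{lem:labels} for $S''$ and $L$, again with failure probability $\eta/2$.

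Consider $M_\tau M_\beta M_{\sigma'}$, with $\tau$ restricted to $L$. Its entries in $S'$ do not depend on the coefficients of $\tau$. They have rank $|S'|$ in those of $\sigma'$, as dropping $\beta$ shows. Its entries in $S''$ have rank $|S''|$ in the coefficients of $\tau$, as dropping $\sigma'$ shows. At a generic point both ranks are attained, and the Jacobian is block triangular. Thus $\sigma'\beta\tau$ covers $S$. Its length is as claimed because $k|S|/n=O(s^{3/2}/n+\sqrt n)$.
\end{proof}

\subsection{Arbitrary marginals: random insertion}

For a set $\Omega$ of off-diagonal positions, put $\den\Omega=|\Omega|/(n(n-1))$. We first show that a short skeleton can move any space of matrices so that the positions in $\Omega$ detect a share of it comparable to $\den\Omega$. Repeating this limits the zeros of a trajectory, which in turn controls the insertions.

\subsubsection{One rectangular block}

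The next proof compresses two patterns to the same Ferrers diagram. This is a form of balanced algebraic shifting; see~\cite{KNN}.

\begin{lemma}\label{lem:block}
Let $[n]=A\sqcup B$ with $A,B$ nonempty. Let $\sigma',\sigma''$ be skeletons whose restrictions to $A$ and to $B$ are regular. Let $K\subseteq\K^{A\times B}$ be a subspace, and let $\Omega\subseteq A\times B$. Then $M_{\sigma'\sigma''}$ has a block-diagonal value $g_A\oplus g_B$ such that $Z\mapsto(g_AZg_B^{-1})|_\Omega$ has rank at least $(\dim K)|\Omega|/(|A||B|)$ on $K$.
\end{lemma}
\begin{proof}
Drop all steps between $A$ and $B$. The map becomes $Z\mapsto(g'gZhh')|_\Omega$, where $g,g'$ are the two products on $A$, and $h,h'$ are the inverses of the two products on $B$. These four matrices can be chosen independently. Each ranges over a set that is stable under diagonal conjugation and contains a matrix with no vanishing minor.

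The subspaces of a given dimension that satisfy the conclusion therefore form an open set, invariant under $K\mapsto D_1KD_2$ for invertible diagonal $D_1,D_2$. Distinct entries have distinct weights for this action. By Lemma~\ref{lem:torus}, we may assume that $K=\K^P$ for a set $P\subseteq A\times B$.

\emph{A common diagram.} List the numbers of elements of $P$ in the $|B|$ columns as $x_1\ge x_2\ge\cdots$, and those of $\Omega$ as $y_1\ge y_2\ge\cdots$. Put $\mu_c=\min\{x_c,y_c\}$. Chebyshev's sum inequality gives
\[
 \sum_c\mu_c\ge\frac1{|A|}\sum_cx_cy_c\ge\frac{|P||\Omega|}{|A||B|}.
\]
Shrink $P$ and $\Omega$ so that each has column counts $(\mu_c)$ in some order. It suffices to make the map $\K^P\to\K^\Omega$ invertible. Number $A$ and $B$ from $1$, and let $F=\{(r,c):r\le\mu_c\}$. Fix $g,g',h,h'$ with no vanishing minors.

\emph{The map $Z\mapsto(gZh)|_F$ is invertible on $\K^P$.} Suppose that $gZh$ vanishes on $F$. We show by induction on $r$ that row $r$ of $gZ$ is zero. If the first $r-1$ rows are zero, then each column of $Z$ with at most $r-1$ allowed positions is zero, because the minors of $g$ are nonzero. Row $r$ of $gZ$ is thus supported on $\nu=|\{c:\mu_c\ge r\}|$ columns. Its product with $h$ vanishes in the first $\nu$ columns. Since the minors of $h$ are nonzero, the row is zero. Hence $Z=0$.

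The same argument for $\Omega$, $g'^\top$, and $h'^\top$ shows, by duality, that $Y\mapsto(g'Yh')|_\Omega$ is invertible on $\K^F$.

\emph{Separating the diagram from the other terms.} Replace $g$ by $D_1gD_1^{-1}$ and $h$ by $D_2^{-1}hD_2$. Up to an automorphism of $\K^P$, our map is now $Z\mapsto(g'D_1(gZh)D_2h')|_\Omega$. By Cauchy--Binet, its determinant has the form
\[
 \sum_{E\subseteq A\times B,\ |E|=|F|}\gamma_E\prod_{(r,c)\in E}(D_1)_{rr}(D_2)_{cc},
\]
and we have just shown that $\gamma_F\ne0$. Among sets with the column counts of $F$, only $F$ minimizes the sum of the row indices. No other $E$ therefore gives the same monomial. The determinant is a nonzero polynomial in $D_1,D_2$, so it is nonzero at some invertible pair.
\end{proof}

\subsubsection{One round}

Put $R=3\lceil C_0n\log^2n\rceil$, where $C_0$ is a large absolute constant. A \emph{round} is a skeleton of length $R$, cut into three equal segments. A proper nonempty set $A\subset[n]$ is \emph{admissible} for the round if the second and third segments have regular restrictions to $A$ and to its complement. The round is \emph{good} if its first segment is regular and at least $99\%$ of the $2^n$ subsets of $[n]$ are admissible. Otherwise it is \emph{bad}.

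A random round satisfies
\begin{equation}\label{eq:badround}
 \Pr[\text{the round is bad}]\le e^{-2\log^2n}.
\end{equation}
Indeed, all but a fraction $2e^{-n/8}$ of the sets $A$ have $n/4\le|A|\le3n/4$. For such a set, each of the four restrictions has at least $R/100$ steps, except with probability $e^{-\Omega(R)}$. Lemma~\ref{lem:routing}(ii) and Markov's inequality now give~\eqref{eq:badround} when $C_0$ is large.

\begin{lemma}\label{lem:round}
Let $K\subseteq\K^{n\times n}$ be a subspace of dimension $\kappa+1$ containing $I$. Let $\Omega$ be a set of at least $4n$ off-diagonal positions. The product of a good round has a value $g$ such that $Z\mapsto(gZg^{-1})|_\Omega$ has rank at least $\kappa\den(\Omega)/50$ on $K$.
\end{lemma}
\begin{proof}
We use the first segment to arrange that the off-diagonal projection of $K$ has dimension at least $\kappa/2$. If this already holds, drop the segment. Otherwise $K$ contains a space of diagonal matrices of dimension greater than $\kappa/2+1$. Choose a value $g_1$ of the segment with no zero entry. If $D$ and $D'=g_1Dg_1^{-1}$ are both diagonal, then $g_1D=D'g_1$ gives $D_{cc}=D'_{rr}$ for all $r,c$, so $D$ is scalar. Thus $g_1Kg_1^{-1}$ has the required property, and we rename it $K$.

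Choose a set $\Gamma$ of at least $\kappa/2$ off-diagonal positions such that $K$ projects onto $\K^\Gamma$. Let $A$ be a uniform subset of $[n]$ with complement $B$. Write $\Gamma_A,\Omega_A$ for the intersections of $\Gamma,\Omega$ with $A\times B$. For each $(r,c)\in\Gamma$, at least $|\Omega|-2n\ge|\Omega|/2$ positions $(r',c')\in\Omega$ have $r'\ne c$ and $c'\ne r$. Two such positions both lie in $A\times B$ with probability at least $1/16$. Hence $\E[|\Gamma_A||\Omega_A|]\ge|\Gamma||\Omega|/32$, and some admissible $A$ has
\[
 |\Gamma_A||\Omega_A|\ge\Bigl(\frac1{32}-\frac1{100}\Bigr)|\Gamma||\Omega|\ge\frac{\kappa|\Omega|}{100}.
\]
Conjugation by $g_A\oplus g_B$ acts on the $A\times B$ block by $Z\mapsto g_AZg_B^{-1}$. The projection of $K$ to this block has dimension at least $|\Gamma_A|$. Apply Lemma~\ref{lem:block} to that projection and to $\Omega_A$. Since $|A||B|\le n^2/4$, the resulting rank is at least $\kappa|\Omega|/(25n^2)\ge\kappa\den(\Omega)/50$.
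\end{proof}

\subsubsection{Zeros along a trajectory}

Fix a skeleton $\sigma$ of length $T$, and let $V_t=V_t(a)$ be the product of its first $t$ steps. For $1\le m\le\lfloor T/R\rfloor$, its $m$-th round consists of steps $(m-1)R+1,\ldots,mR$. Let $\mc Z(Y)$ be the set of off-diagonal positions at which a matrix $Y$ vanishes.

\begin{proposition}[few zeros]\label{prop:zeros}
Suppose that $\sigma$ has $b$ bad rounds. For all $a$ in a nonempty open subset of $\K^T$, every non-scalar $Z\in\K^{n\times n}$ satisfies
\begin{equation}\label{eq:zeros}
 \sum_{t=0}^T\den\mc Z(V_tZV_t^{-1})\le R(200\log n+b+1)+\frac{5(T+1)}n .
\end{equation}
\end{proposition}

Here $Z$ may depend on $a$, as it will in the application.

\begin{proof}
Fix sets $\Omega_0,\ldots,\Omega_T$ of off-diagonal positions whose total density exceeds the right side of~\eqref{eq:zeros}. Consider the linear equations
\begin{equation}\label{eq:system}
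 (V_tZV_t^{-1})|_{\Omega_t}=0\qquad(0\le t\le T).
\end{equation}
Scalars always solve them, so the set of $a$ for which there are no other solutions is open. There are finitely many sequences $(\Omega_t)$. It is therefore enough to find one such $a$ for each sequence.

Discard the times $t<R$. Assign the times in $[mR,(m+1)R)$ to round $m$, and discard those assigned to bad rounds. Also discard the times with $|\Omega_t|<4n$, each of which has density at most $5/n$. The remaining total density exceeds $200R\log n$. For each round that still has assigned times, keep only one of largest density. Then keep only the even or only the odd rounds, whichever carry more. We obtain times $t_1<t_2<\cdots$ with
\[
 \sum_l\den\Omega_{t_l}>100\log n .
\]
With $t_0=0$, each interval $(t_{l-1},t_l]$ contains a complete good round.

Choose the coefficients interval by interval. At stage $l$, let $K$ consist of the matrices $V_{t_{l-1}}ZV_{t_{l-1}}^{-1}$, where $Z$ satisfies~\eqref{eq:system} at times $t_1,\ldots,t_{l-1}$. Choose the coefficients of the good round by Lemma~\ref{lem:round} for $K$ and $\Omega_{t_l}$, and drop the other steps of the interval. Imposing the equations at time $t_l$ multiplies $\dim K-1$ by at most $1-\den(\Omega_{t_l})/50$. After the last stage, $\dim K-1\le(n^2-1)e^{-2\log n}<1$. Only scalars remain.
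\end{proof}

\subsubsection{Inserting steps and bounding time}

Identify a matrix $\xi$ with the form $Y\mapsto\tr(\xi Y)$. Fix $W$ of dimension $s\le n^2-1$. Let $\varrho(\sigma)$ be the rank of the forms in $W$ composed with $M_\sigma$, so that $\sigma$ covers $W$ exactly when $\varrho(\sigma)=s$.

\begin{lemma}[one insertion]\label{lem:insert}
Suppose that $\sigma$ has length $T$, has $b$ bad rounds and at least two good rounds, and satisfies $\varrho(\sigma)<s$. Insert a uniform step into a uniformly chosen one of its $T+1$ gaps. Then $\varrho$ increases, except with probability at most
\[
 \frac{R(200\log n+b+1)}{T+1}+\frac5n .
\]
\end{lemma}
\begin{proof}
We first show that the values of $M_\sigma^{-1}$ span $\K^{n\times n}$. For a regular segment, the span of the inverse products is stable under diagonal conjugation and contains a matrix with no zero entry. It therefore contains every off-diagonal $E_{rc}$. Keep two regular segments and drop all other steps. The span for $\sigma$ then contains $E_{rk}E_{kc}=E_{rc}$ for all $r,c$, where $k\notin\{r,c\}$.

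Since $W$ is a proper subspace, $M_\sigma(a)^{-1}\notin W$ for generic $a$. Choose such an $a$ at which $\varrho(\sigma)$ is attained and Proposition~\ref{prop:zeros} holds, and put $M=M_\sigma(a)$. As $\varrho(\sigma)<s$, some nonzero $\xi\in W$ annihilates all partial derivatives of $M_\sigma$ at $a$. The matrix $Z=\xi M$ is non-scalar, because $M^{-1}\notin W$.

Insert $i\mapsto j$ after step $t$, with coefficient zero. The product and the old derivatives do not change. The new derivative is $MV_t^{-1}E_{ji}V_t$, and
\[
 \tr(\xi MV_t^{-1}E_{ji}V_t)=(V_tZV_t^{-1})_{ij}.
\]
If this entry is nonzero, the subspace of $W$ annihilating all derivatives shrinks, so the rank increases. Now divide~\eqref{eq:zeros} by $T+1$.
\end{proof}

\begin{proposition}\label{prop:dense}
Let $e^{-3n}\le\eta\le\frac14$ and $\Lambda=n\log^3n+n\log(1/\eta)$. A random skeleton of length $s+O(\Lambda\log(2+s/\Lambda))$ covers $W$ with probability at least $1-\eta$.
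\end{proposition}
\begin{proof}
Start from the empty skeleton $\sigma_0$, and obtain $\sigma_{T+1}$ from $\sigma_T$ by a random insertion. Each $\sigma_T$ is a random skeleton of length $T$, and $\varrho(\sigma_T)$ is nondecreasing. Put $x=\log(2+s/\Lambda)$ and $T_*=s+\lceil C_2\Lambda x\rceil$, with the constant $C_2$ chosen below. For large $n$ we have $T_*\le n^3$.

Call a skeleton \emph{typical} if it has fewer than $b_0=\lceil\log(2n^3/\eta)/\log^2n\rceil$ bad rounds. By~\eqref{eq:badround} and independence of the rounds, a given $\sigma_T$ with $T<T_*$ is atypical with probability at most
\[
 (n^3e^{-2\log^2n})^{b_0}\le e^{-b_0\log^2n}\le\frac\eta{2n^3}.
\]
So all of them are typical, except with probability $\eta/2$.

Choose an absolute $C_1\ge1$ with $R(200\log n+b_0+2)\le C_1\Lambda$. Say that insertion $T+1$ \emph{stalls} if $\sigma_T$ is typical and $\varrho(\sigma_{T+1})=\varrho(\sigma_T)<s$. Given the past, it stalls with probability at most
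\[
 p_T=\min\Bigl\{1,\frac{C_1\Lambda}{T+1}\Bigr\}+\frac5n .
\]
This is trivial for $T+1\le C_1\Lambda$. For larger $T$, a typical skeleton has two good rounds, and Lemma~\ref{lem:insert} applies.

We have $1+T_*/(C_1\Lambda)\le(1+C_2)(2+s/\Lambda)$. Comparing the sum with an integral gives
\[
 \sum_{T<T_*}p_T\le C_1\Lambda\bigl(1+\log(1+C_2)+x\bigr)+\frac{5T_*}n .
\]
By Lemma~\ref{lem:tail}, except with probability $\eta/2$, the number of stalls is at most twice this plus $\log(2/\eta)$. Since $x\ge\log2$ and $s/n\le\Lambda$, that is at most $C_2\Lambda x$ when $C_2$ is large enough. Outside the two exceptional events, at least $s$ insertions do not stall. Each of them raises the rank unless it is already $s$, so $\varrho(\sigma_{T_*})=s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
For $s\le n^2/1000$, take the better of Propositions~\ref{prop:sparse} and~\ref{prop:dense}. For larger $s$, Proposition~\ref{prop:dense} suffices, because then
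\[
 \Lambda\log(2+s/\Lambda)\le\Lambda+s=O\bigl(n\log(n/\eta)+s^{3/2}/n\bigr).\qedhere
\]
\end{proof}

\section{Proving mixing}\label{sec:assembly}

It remains to supply active probes and choose how many to use.

\begin{lemma}\label{lem:probe}
For a large absolute $C_3$, a random probe of length $\lceil C_3n\log n\rceil$ is active with probability at least $1-n^{-2}$.
\end{lemma}
\begin{proof}
Condition on the first step $i\mapsto j$. Cut the tail into two nearly equal parts, so that $U=U''U'$, and restrict the first part to $[n]\setminus\{i\}$. At least half of its steps remain, except with probability $e^{-\Omega(n)}$.

Now $e_i^\top U^{-1}=e_i^\top(U'')^{-1}$ does not depend on the first part. By Proposition~\ref{prop:sparse} for the inverse skeleton, this row has rank $n$, except with probability $n^{-3}$. By the same proposition in dimension $n-1$, the column $U'e_j$ has rank $n-1$, except with probability $n^{-3}$. Since $U''$ is invertible, $Ue_j$ then has rank $n-1$ in the coefficients of the first part. The Jacobian of the pair is block triangular, and so has rank at least $2n-1$.
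\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Put $\bar d_\ell(t)=\sup_X\E_{|\sigma|=t}d_\ell^\sigma(X)$. Conditioning on the state after the first step shows that $\bar d_\ell$ is nonincreasing. By convexity and Markov's inequality, $\bar d_\ell(t)\le\varepsilon^2$ implies both parts of~\eqref{eq:guarantees}. So it suffices to reach this error at one time within the bound~\eqref{eq:time}.

We use three consequences of~\eqref{eq:w}. The function $w$ is nondecreasing and $2$-Lipschitz in $s\in[0,n^2]$. It satisfies $w(s,\varepsilon)\ge\frac12n\log(n/\varepsilon)$. Finally, $w(s,\varepsilon^2/4)=O(w(s,\varepsilon))$.

\emph{Errors $\varepsilon\ge e^{-n}$.} Set
\[
 \eta=\frac{\varepsilon^2}4,\qquad
 p=\Bigl\lceil\frac{8s\log n}{\log q}+\frac{\log(1/\eta)}{\log n}\Bigr\rceil+4,\qquad
 m=\min\{s+2pn,\ n^2-1\}.
\]
Let $\sigma_0$ have the length $m+O(w(m,\eta))$ given by Theorem~\ref{thm:rank}. Follow it by $N=2p$ independent probes from Lemma~\ref{lem:probe}. The total length is
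\[
 T\le s+O\bigl(w(s,\eta)+pn\log n\bigr)
 =s+O\Bigl(w(s,\varepsilon)+s\,\frac{n\log^2n}{\log q}\Bigr).
\]
In particular $T=O(n^2)$. Fewer than $p$ probes are active with probability at most $4^pn^{-2p}\le n^{-p}\le\eta$. The choice of $p$ and the bound $\log q\ge16n\log n$ give
\[
 n^{2m}\le n^{2s}\,n^{4pn}\le q^{(p-4)/4}\,q^{p/4}=q^{p/2-1}.
\]
Proposition~\ref{prop:finish} therefore yields
\[
 \bar d_\ell(T)\le2\eta+\frac{n^2T}q+\sqrt{2/q}\le4\eta=\varepsilon^2 .
\]

\emph{Errors $\varepsilon<e^{-n}$.} As in \cite[Section~5.4]{BJN}, we repeat a block that mixes the whole matrix. Apply the first case to the identity marginal with error $e^{-n}$. It gives a block of $O(n^2)$ steps whose conditional law $\mu_\sigma$ on $G$ satisfies $\E_\sigma\|\mu_\sigma-\pi\|_1\le2e^{-2n}\le e^{-n}$. For any laws $\mu,\nu$ on $G$,
\[
 \|\mu*\nu-\pi\|_1=\|(\mu-\pi)*(\nu-\pi)\|_1\le\|\mu-\pi\|_1\|\nu-\pi\|_1 .
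\]
After $\lceil2\log(1/\varepsilon)/n\rceil$ independent blocks, $\bar d_\ell\le\varepsilon^2$ for every $\ell$. This takes $O(n\log(1/\varepsilon))=O(w(s,\varepsilon))$ steps.
\end{proof}

\section{Lower bounds and cutoff}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
The support count of \cite[Section~6.1]{BJN} applies to linear marginals. Each fibre of $\ell$ contains $q^{n^2-s}$ matrices, and $|G|\ge q^{n^2-1}/2$. Hence each value has $\pi_\ell$-mass at most $2q^{1-s}$.

A fixed skeleton of length $t\le s-2$ produces at most $q^t$ values, whose total $\pi_\ell$-mass is at most $2/q$. All skeletons of length $t\le s-n$ together produce at most $(n^2q)^t$ values. Their total mass is at most $2n^{2n^2}q^{1-n}\le2/q$, since $(n-2)\log q\ge2n^2\log n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cutoff}]
The last term in~\eqref{eq:time} is $o(s_n)$. If $s_n\le n^{3/2}$, the first expression in~\eqref{eq:w} is at most $n\log(n/\varepsilon_n)+s_nn^{-1/4}=o(s_n)$. If $s_n>n^{3/2}$, then $\Lambda=o(s_n)$, and the second expression is $o(s_n)$. Both guarantees thus hold by time $(1+o(1))s_n$. Neither holds at times $t\le s_n-n$, and $n=o(s_n)$. This proves the first assertion. For the second, take $\varepsilon_n=1/n$ in the upper bound and use $1-2/q_n\to1$ in the lower bound.
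\end{proof}

\end{document}
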